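# A SHORT PROOF OF NO-GAP SECOND-ORDER CONDITIONS FOR A STATE-CONSTRAINED HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Jaisson obtained no-gap second-order optimality conditions for a cubic heat equation in dimension two or three, with a quadratic cost, a control acting on a subdomain, and a bound on the $L^2$ norm of the state at each time. We give a short, self-contained proof of their theorem. We keep their assumptions that the bound is initially inactive and that, whenever it is active, the state does not vanish identically on the control region. We need neither a finite structure of the contact set nor strict complementarity. The method is to perturb the state inside the control region and read the control off the equation. A truncation then gives explicit feasible paths. When the coefficient of the cubic term is nonnegative, the nonvanishing assumption holds automatically.

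**Keywords:** Optimal control, semilinear heat equation, state constraints, second-order conditions, quadratic growth, polyhedricity.

**AMS Classification:** 49K20, 35K58, 90C48.

## 1. Introduction

Second-order sufficient conditions for semilinear equations with pointwise state constraints were given by Casas, de los Reyes and Tröltzsch [6], and more recently by Casas, Mateos and Rösch [7]. Matching necessary conditions usually require information on the set where the constraint is active. See Bonnans and Hermant [3] for ordinary differential equations, and Bonnans, de la Vega and Dupuis [2] for integral equations. For the cubic heat equation with a bound on the $L^2$ norm of the state, Bonnans and Jaisson [4, Theorems 4.1 and 4.3] proved a necessary condition and a characterization of quadratic growth. They assume that the contact set consists of finitely many points and intervals, and their Theorem 4.1 also assumes strict complementarity. A finite arc structure is assumed again by Aronna, Bonnans and Kröner [1] for control-affine parabolic problems.

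The difficult part of the result of [4] is necessity, which is proved there in three stages. A parabolic equation with a nonlocal feedback term is solved, in order to prescribe the time derivative of the linearized constraint. Critical directions are then approximated by radial ones, by induction on the number of components of the contact set, with separate constructions for points and intervals. Finally, an abstract necessary condition from Bonnans and Shapiro [5] is applied.

In this paper these stages are replaced by two formulas. The first, (3.5), is a right inverse of the linearized constraint near the contact set. It requires no equation to be solved, because a variation of the state supported in the control region is produced by a control supported there. The second, (4.5), is a feasible path, along which Taylor's formula gives the necessary condition. The shape of the contact set plays no role. We use no result of [4] and no theorem of optimization theory.

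Several ingredients are known in other settings. Localizing a control by cutting off a state is common in controllability theory; see for instance [8, Section 4.2]. Malanowski [14] treated first-order state constraints for ordinary differential equations in $H^1(0,T)$. Our truncation is a one-dimensional case of the polyhedricity arguments of Mignot [15] and Haraux [11]. The use of second-order paths, and the contradiction argument for sufficiency, are classical [5, Sections 3.2 and 3.3].

Section 2 states the problem and proves the differentiability properties we need. Section 3 constructs the right inverse. Section 4 proves the second-order conditions for qualified trajectories with an arbitrary contact set. We do not revisit the time regularity and sensitivity results of [4].

## 2. Framework

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded open set with $C^2$ boundary, let $\omega\subset\Omega$ be open, and let $Q:=\Omega\times(0,T)$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the scalar product and norm of $L^2(\Omega)$, $|\cdot|_s$ for the norm of $L^s(\Omega)$, and $\|\cdot\|$ for that of $L^2(Q)$. The control space $U:=L^2(\omega\times(0,T))$ is regarded as a subspace of $L^2(Q)$, through extension by zero. Set
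$$
Y:=L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))\cap H^1(0,T;L^2(\Omega)),\qquad Y_0:=\{z\in Y;\ z(0)=0\}.
$$

The data are $\gamma\in\mathbb R$, $N>0$, $y_d\in L^2(Q)$, $y_0\in H_0^1(\Omega)$ and $C>\frac12|y_0|^2$. A *trajectory* is a pair $(u,y)\in U\times Y$ such that
$$
y_t-\Delta y+\gamma y^3=u\ \text{ in }Q,\qquad y(0)=y_0. \tag{2.1}
$$
It is *feasible* if $g(y(t)):=\frac12|y(t)|^2-C\le0$ for all $t\in[0,T]$. The problem is
$$
\operatorname{Min}\ J(u,y):=\tfrac12\|y-y_d\|^2+\tfrac N2\|u\|^2\quad\text{over feasible trajectories.} \tag{P}
$$

Throughout, $(\bar u,\bar y)$ is a fixed feasible trajectory. Its *contact set*
$$
I:=\{t\in[0,T];\ g(\bar y(t))=0\}
$$
is compact and does not contain $0$. Neighborhoods of $I$ are taken relative to $[0,T]$. Consider the property that, for some $\rho>0$,
$$
J(u,y)\ge J(\bar u,\bar y)+\theta\|u-\bar u\|^2\quad\text{for all feasible }(u,y)\text{ with }\|u-\bar u\|\le\rho. \tag{2.2}
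$$
With $\theta=0$ it defines a *local solution*. *Quadratic growth* means that it holds for some $\theta>0$.

We use two standard facts.

* **(a)** The space $Y$ embeds continuously in $C([0,T];H^1_0(\Omega))$ [13] and compactly in $L^2(0,T;H_0^1(\Omega))$ [16]. It therefore embeds compactly in $L^6(0,T;H^1_0(\Omega))$ and, by Sobolev's inequality, in $L^6(Q)$.
* **(b)** The operator $\partial_t-\Delta:Y_0\to L^2(Q)$ is an isomorphism, and its inverse $S$ satisfies $|\nabla Sf(t)|^2\le\int_0^t|f(s)|^2\,ds$ [9, Section 7.1].

Since $Y\subset L^\infty(0,T;L^2(\Omega))$ and $H^1(0,T)\subset C([0,T])$, the product rule shows that the bilinear maps
$$
Y\times Y\ni(y,z)\mapsto\langle y,z\rangle\in H^1(0,T),\qquad H^1(0,T)\times Y\ni(a,z)\mapsto az\in Y \tag{2.3}
$$
are continuous.

**LEMMA 2.1.** *If $q\in L^\infty(0,T;L^3(\Omega))$, then $\partial_t-\Delta+q:Y_0\to L^2(Q)$ is an isomorphism.*

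*Proof.* We have $(\partial_t-\Delta+q)S=\mathrm{Id}+B$, where $Bf:=qSf$. By (b),
$$
|Bf(t)|^2\le|q(t)|_3^2\,|Sf(t)|_6^2\le c\int_0^t|f(s)|^2\,ds .
$$
Iterating gives $\|B^kf\|^2\le (cT)^k\|f\|^2/k!$. So the Neumann series for $(\mathrm{Id}+B)^{-1}$ converges. $\square$

The lemma applies to $A:=\partial_t-\Delta+3\gamma\bar y^2$. For $v\in U$, define the *linearized state* and the *linearized constraint* by
$$
z_v:=A^{-1}v\in Y_0,\qquad h_v:=\langle\bar y,z_v\rangle\in H^1(0,T).
$$

**LEMMA 2.2.** *For $u\in U$ near $\bar u$, equation (2.1) has a unique solution $y_u\in Y$. The map $u\mapsto y_u$ is $C^\infty$. Its first and second derivatives at $\bar u$ in the direction $v$ are $z_v$ and $w_v:=-6\gamma A^{-1}(\bar yz_v^2)$.*

*Proof.* The pair $(\bar u+v,\bar y+z)$ is a trajectory iff $z\in Y_0$ and
$$
Az+3\gamma\bar yz^2+\gamma z^3=v .
$$
By (a), the left-hand side is a continuous polynomial map $Y_0\to L^2(Q)$, with derivative $A$ at $0$. The inverse function theorem gives a smooth local solution, and differentiating the equation gives $z_v$ and $w_v$. If $y_1,y_2$ solve (2.1) with the same control, then $y_1-y_2=0$ by Lemma 2.1 with $q=\gamma(y_1^2+y_1y_2+y_2^2)$. $\square$

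By Lemma 2.2 and (2.3), the maps
$$
\mathcal J(u):=J(u,y_u)\in\mathbb R,\qquad \mathcal G(u):=g(y_u(\cdot))\in H^1(0,T)
$$
are $C^\infty$ near $\bar u$, and $\mathcal G'(\bar u)v=h_v$. In particular, the Taylor expansions of $\mathcal G$ hold uniformly in time. We call a control $u$ near $\bar u$ feasible if $\mathcal G(u)\le0$.

## 3. First-order analysis

### 3.1. The optimality system

A *Lagrange multiplier* is a finite nonnegative Borel measure $\mu$ on $[0,T]$, supported in $I$, such that $\mathcal L'(\bar u)=0$, where
$$
\mathcal L(u):=\mathcal J(u)+\int_I\mathcal G(u)\,d\mu. \tag{3.1}
$$
The associated *costate* is the unique $p\in L^2(Q)$ such that
$$
\int_Qp\,Az=\int_Q(\bar y-y_d)z+\int_I\langle\bar y,z\rangle\,d\mu\qquad\text{for all }z\in Y_0. \tag{3.2}
$$
It exists by the Riesz theorem, since $A$ is an isomorphism. Taking $z=z_v$ shows that $\mathcal L'(\bar u)=0$ amounts to $N\bar u+p=0$ on $\omega\times(0,T)$.

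### 3.2. Qualification and a right inverse

We say that $(\bar u,\bar y)$ is *qualified* if
$$
\int_\omega\bar y(x,t)^2\,dx>0\qquad\text{for all }t\in I. \tag{3.3}
$$

**LEMMA 3.1.** *If $(\bar u,\bar y)$ is qualified, there are an open neighborhood $V$ of $I$ and a continuous linear map $R:H^1(0,T)\to U$ such that*
$$
h_{Ra}=a\ \text{ on }V,\qquad\text{for all }a\in H^1(0,T). \tag{3.4}
$$

*Proof.* If $I$ is empty, take $V=\emptyset$ and $R=0$. Otherwise, for each $\tau\in I$, (3.3) gives a nonnegative $\psi_\tau\in C_c^\infty(\omega)$ such that $\langle\bar y,\psi_\tau\bar y\rangle$ is positive at $\tau$, and hence near $\tau$. Since $I$ is compact, a finite sum $\psi$ of these functions makes $m:=\langle\bar y,\psi\bar y\rangle\in H^1(0,T)$ positive on $I$.

Choose $\zeta\in C^\infty([0,T])$ with support in $\{t\in(0,T];\ m(t)>0\}$, equal to $1$ on an open neighborhood $V$ of $I$. Then $\zeta/m$, extended by zero, belongs to $H^1(0,T)$. Set
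$$
\phi:=\frac{\zeta}{m}\,\psi\bar y,\qquad Ra:=A(a\phi). \tag{3.5}
$$
By (2.3), $a\mapsto a\phi$ is continuous from $H^1(0,T)$ to $Y_0$. Since $A$ is a differential operator, $Ra$ vanishes for $x\notin\operatorname{supp}\psi$, so $Ra\in U$. Finally $z_{Ra}=a\phi$, and therefore $h_{Ra}=a\langle\bar y,\phi\rangle=\zeta a$. $\square$

**REMARK 3.2.** In [4], condition (3.3) is called nondegeneracy. Qualification is defined by [4, (3.19)], which asks for $v\in U$ such that
$$
h_v(t)=\int_\omega\bar y(x,t)z_v(x,t)\,dx<0\qquad\text{for all }t\in I .
$$
The two conditions are equivalent, as stated in [4, Theorem 3.4]. Indeed, a negative integral forces (3.3). Conversely, for $v=-R1$ the function $z_v=-\phi$ vanishes outside $\omega$, and both expressions equal $-1$ on $I$.

The integration over $\omega$ matters here. The display is presented in [4] as Robinson's condition, which by itself only requires $h_v<0$ on $I$. For $\gamma\ge0$ the distinction disappears, by Proposition 3.4 below. For $\gamma<0$ we do not claim necessary conditions under that weaker requirement. The proof in [4] also depends on (3.3), since it divides by $\int_\omega\bar y^2\,dx$.

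### 3.3. Two complements

The next two propositions are not used in the proofs of Theorems 4.1 and 4.3. They show when the hypotheses of those theorems hold automatically.

**PROPOSITION 3.3.** *A qualified local solution has exactly one Lagrange multiplier.*

*Proof.* Suppose that $h_v\le0$ on $I$, and let $d:=v-\varepsilon R1$ with $\varepsilon>0$. Then $h_d<-\varepsilon/2$ on an open neighborhood of $I$, outside which $\mathcal G(\bar u)$ is bounded above by a negative constant. So $\bar u+\sigma d$ is feasible for small $\sigma>0$, and $\mathcal J'(\bar u)d\ge0$. Letting $\varepsilon\to0$, we obtain
$$
h_v\le0\text{ on }I\quad\Longrightarrow\quad\mathcal J'(\bar u)v\ge0. \tag{3.6}
$$
If $I$ is empty, this gives the result with $\mu=0$.

Otherwise, (3.6) shows that $\ell(a):=-\mathcal J'(\bar u)Ra$ is nonnegative whenever $a\ge0$ on $I$. Hence $|\ell(a)|\le\ell(1)\max_I|a|$. Restrictions of $H^1(0,T)$ functions are dense in $C(I)$, so $\ell(a)=\int_Ia\,d\mu$ for a unique measure $\mu\ge0$ on $I$. For any $v\in U$, applying (3.6) to $\pm(v-Rh_v)$ gives $\mathcal J'(\bar u)v=-\int_Ih_v\,d\mu$. Thus $\mu$ is a multiplier. Conversely, every multiplier represents $\ell$, since $\mathcal L'(\bar u)Ra=0$. $\square$

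**PROPOSITION 3.4.** *If $\gamma\ge0$, every feasible trajectory is qualified.*

*Proof.* Suppose that $\bar y(\tau)=0$ on $\omega$ for some $\tau\in I$, and let $0<\delta<\tau$. Then $|\bar y(t)|_{L^2(\omega)}\le\delta^{1/2}\|\bar y_t\|$ for $t\in[\tau-\delta,\tau]$. Integrate the identity
$$
\tfrac{d}{dt}g(\bar y)+|\nabla\bar y|^2+\gamma|\bar y|_4^4=\langle\bar u,\bar y\rangle
$$
over this interval. Since $g(\bar y(\tau-\delta))\le0=g(\bar y(\tau))$, we get
$$
\frac1\delta\int_{\tau-\delta}^\tau|\nabla\bar y|^2\,dt\le\frac1\delta\int_{\tau-\delta}^\tau\langle\bar u,\bar y\rangle\,dt\le\|\bar y_t\|\Big(\int_{\tau-\delta}^\tau|\bar u|^2\,dt\Big)^{1/2}.
$$
Letting $\delta\to0$ and using (a) gives $\nabla\bar y(\tau)=0$. So $\bar y(\tau)=0$, contradicting $\frac12|\bar y(\tau)|^2=C>0$. $\square$

## 4. Second-order optimality conditions

### 4.1. The necessary condition

As Kawasaki [12] showed, necessary conditions for infinitely many inequalities may contain a curvature term in addition to the Hessian of the Lagrangian. Abstract results that remove this term under polyhedricity assumptions can be found in [5, Section 3.2.3] and in Wachsmuth [17, 18]. Lemma 3.1 allows us to argue directly.

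Let $\mu$ be a Lagrange multiplier, with costate $p$. The *critical cone* is
$$
\mathcal C:=\{v\in U;\ h_v\le0\text{ on }I,\ \ h_v=0\text{ on }\operatorname{supp}\mu\}. \tag{4.1}
$$
By Lemma 2.2, the continuous quadratic form $\mathcal H(v):=\mathcal L''(\bar u)(v,v)$ equals
$$
N\|v\|^2+\|z_v\|^2+\int_I|z_v|^2d\mu+\int_Q(\bar y-y_d)w_v+\int_I\langle\bar y,w_v\rangle\,d\mu .
$$
Taking $z=w_v$ in (3.2), we find
$$
\mathcal H(v)=N\|v\|^2+\int_Q(1-6\gamma p\bar y)z_v^2+\int_I|z_v|^2\,d\mu. \tag{4.2}
$$
This is the form denoted $\Delta(v,z_v)$ in [4, (4.2)]. Since $\mathcal L(\bar u)=\mathcal J(\bar u)$ and $\mathcal L'(\bar u)=0$, Taylor's formula for $\mathcal L$ reads
$$
\mathcal J(u)-\mathcal J(\bar u)=\tfrac12\mathcal H(u-\bar u)-\int_I\mathcal G(u)\,d\mu+o(\|u-\bar u\|^2). \tag{4.3}
$$

**THEOREM 4.1.** *Let $(\bar u,\bar y)$ be a qualified local solution of (P), with Lagrange multiplier $\mu$. Then $\mathcal H\ge0$ on $\mathcal C$. More precisely, if (2.2) holds with $\theta\ge0$, then*
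$$
\mathcal H(v)\ge2\theta\|v\|^2\qquad\text{for all }v\in\mathcal C. \tag{4.4}
$$

*Proof.* Fix $v\in\mathcal C$ and write $h:=h_v$.

a) *Truncation.* For $\varepsilon>0$, set
$$
a_\varepsilon:=\min(\max(h,0),\varepsilon),\qquad v_\varepsilon:=v-Ra_\varepsilon .
$$
We have $0\le a_\varepsilon\le\varepsilon$. By the chain rule for truncations [10, Section 7.4], $a_\varepsilon\in H^1(0,T)$ and $\dot a_\varepsilon=\dot h\,\mathbf 1_{\{0<h<\varepsilon\}}$ a.e. Dominated convergence gives $a_\varepsilon\to0$ in $H^1(0,T)$, so $v_\varepsilon\to v$ in $U$ as $\varepsilon\to0$.

Since $h\le0$ on $I$, the set $W:=V\cap\{h<\varepsilon\}$ is an open neighborhood of $I$. By (3.4),
$$
h_{v_\varepsilon}=h-a_\varepsilon=\min(h,0)\quad\text{on }W.
$$

b) *A feasible path.* Keep $\varepsilon$ fixed. Let $b:=\frac12\mathcal G''(\bar u)(v_\varepsilon,v_\varepsilon)\in H^1(0,T)$, and for $\sigma>0$ set
$$
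u_\sigma:=\bar u+\sigma v_\varepsilon-\sigma^2R(b+\varepsilon). \tag{4.5}
$$
The coefficient of $\sigma^2$ in the expansion of $\mathcal G(u_\sigma)$ is $b-h_{R(b+\varepsilon)}$, which equals $-\varepsilon$ on $V$. Hence
$$
\mathcal G(u_\sigma)=\mathcal G(\bar u)+\sigma\min(h,0)-\varepsilon\sigma^2+o(\sigma^2)\quad\text{uniformly on }W. \tag{4.6}
$$
This is negative for small $\sigma$. On the compact set $[0,T]\setminus W$, the continuous function $\mathcal G(\bar u)$ is negative, and $\mathcal G(u_\sigma)$ converges to it uniformly. So $u_\sigma$ is feasible for small $\sigma$.

c) *The cost along the path.* Both $\mathcal G(\bar u)$ and $h$ vanish on $\operatorname{supp}\mu$, so (4.6) gives
$$
\int_I\mathcal G(u_\sigma)\,d\mu=-\varepsilon\sigma^2\mu(I)+o(\sigma^2).
$$
Insert this in (4.3), use (2.2), divide by $\sigma^2$ and let $\sigma\to0$. The result is
$$
\tfrac12\mathcal H(v_\varepsilon)+\varepsilon\mu(I)\ge\theta\|v_\varepsilon\|^2 .
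$$
Letting $\varepsilon\to0$ proves (4.4). $\square$

**REMARK 4.2.** The directions $v_\varepsilon$ are critical. They are also radial, in the sense that $\mathcal G(\bar u)+\sigma h_{v_\varepsilon}\le0$ for small $\sigma>0$. Thus step a) proves, under (3.3) and for any contact set, the extended polyhedricity property that is obtained by induction in [4].

### 4.2. The sufficient condition and quadratic growth

**THEOREM 4.3.** *Let $(\bar u,\bar y)$ be a feasible trajectory with a Lagrange multiplier $\mu$. If*
$$
\mathcal H(v)>0\qquad\text{for all }v\in\mathcal C\setminus\{0\}, \tag{4.7}
$$
*then quadratic growth holds. If $(\bar u,\bar y)$ is qualified, then (4.7) is also necessary for quadratic growth.*

*Proof.* Necessity is Theorem 4.1 with $\theta>0$. For sufficiency we use the usual contradiction argument, as in [4] and [5, Section 3.3].

Suppose that (4.7) holds and quadratic growth fails. Then there are feasible controls $u_k=\bar u+\sigma_kv_k$ with $\|v_k\|=1$, $0<\sigma_k\to0$ and $\mathcal J(u_k)-\mathcal J(\bar u)\le\sigma_k^2/k$. Passing to a subsequence, we may assume that $v_k\rightharpoonup v$ in $U$, with $\|v\|\le1$. By (4.3) and feasibility,
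$$
\tfrac12\mathcal H(v_k)+\sigma_k^{-2}\int_I|\mathcal G(u_k)|\,d\mu\le o(1).
$$
Since $\mathcal H(v_k)$ is bounded, it follows that
$$
\limsup_k\mathcal H(v_k)\le0,\qquad\int_I\mathcal G(u_k)\,d\mu=O(\sigma_k^2). \tag{4.8}
$$

Uniformly on $I$, we have $0\ge\mathcal G(u_k)/\sigma_k=h_{v_k}+o(1)$. The linear forms $v\mapsto h_v(t)$ and $v\mapsto\int_Ih_v\,d\mu$ are weakly continuous. Hence $h_v\le0$ on $I$ and, by (4.8), $\int_Ih_v\,d\mu=0$. The continuous function $h_v$ therefore vanishes on $\operatorname{supp}\mu$, so $v\in\mathcal C$.

Next consider
$$
\mathcal H(v)-N\|v\|^2=\|z_v\|^2+\int_I|z_v|^2d\mu-6\gamma\int_Qp\bar yz_v^2 .
$$
The first two terms on the right are convex and continuous in $v$. The last is sequentially weakly continuous, because $p\bar y\in L^{3/2}(Q)$ and $Y$ embeds compactly in $L^6(Q)$. The sum is thus sequentially weakly lower semicontinuous, and (4.8) yields
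$$
\mathcal H(v)+N(1-\|v\|^2)\le\liminf_k\mathcal H(v_k)\le0 .
$$
The left-hand side is positive by (4.7) if $v\ne0$, and equals $N>0$ if $v=0$. This is a contradiction. $\square$

Theorems 4.1 and 4.3 contain the theorems with the same numbers in [4], for every $\gamma\in\mathbb R$, with qualification understood as in Remark 3.2. They do not assume a finite structure, strict complementarity, or that the constraint is inactive at time $T$. Combining Theorem 4.3 with Propositions 3.3 and 3.4 gives the following.

**COROLLARY 4.4.** *Let $\gamma\ge0$. A feasible trajectory of (P) satisfies the quadratic growth condition iff it has a Lagrange multiplier for which (4.7) holds.*

## REFERENCES

[1] M.S. Aronna, J.F. Bonnans, and A. Kröner. State-constrained control-affine parabolic problems I: first and second order necessary optimality conditions. arXiv:1906.00237, 2019.

[2] J.F. Bonnans, C. de la Vega, and X. Dupuis. First- and second-order optimality conditions for optimal control problems of state constrained integral equations. *J. Optim. Theory Appl.*, 159:1–40, 2013.

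[3] J.F. Bonnans and A. Hermant. No-gap second-order optimality conditions for optimal control problems with a single state constraint and control. *Math. Program. Ser. B*, 117:21–50, 2009.

[4] J.F. Bonnans and P. Jaisson. Optimal control of a parabolic equation with time-dependent state constraints. INRIA Research Report 6784, 2008; *SIAM J. Control Optim.*, 48:4550–4571, 2010. Statement and equation numbers refer to the report.

[5] J.F. Bonnans and A. Shapiro. *Perturbation analysis of optimization problems*. Springer, New York, 2000.

[6] E. Casas, J.C. de los Reyes, and F. Tröltzsch. Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints. *SIAM J. Optim.*, 19:616–643, 2008.

[7] E. Casas, M. Mateos, and A. Rösch. New second order sufficient optimality conditions for state constrained parabolic control problems. arXiv:2401.17621, 2024.

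[8] S. Ervedoza, P. Lissy, and Y. Privat. Insensitizing controls for the heat equation with respect to boundary variations. arXiv:2012.14327, 2020.

[9] L.C. Evans. *Partial differential equations*. Second edition, American Mathematical Society, Providence, 2010.

[10] D. Gilbarg and N.S. Trudinger. *Elliptic partial differential equations of second order*. Second edition, Springer, Berlin, 1983.

[11] A. Haraux. How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *J. Math. Soc. Japan*, 29:615–631, 1977.

[12] H. Kawasaki. An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. *Math. Program.*, 41:73–96, 1988.

[13] J.-L. Lions and E. Magenes. *Problèmes aux limites non homogènes et applications, Vol. 1*. Dunod, Paris, 1968.

[14] K. Malanowski. Stability and sensitivity of solutions to nonlinear optimal control problems. *Appl. Math. Optim.*, 32:111–141, 1995.

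[15] F. Mignot. Contrôle dans les inéquations variationnelles elliptiques. *J. Funct. Anal.*, 22:130–185, 1976.

[16] J. Simon. Compact sets in the space $L^p(0,T;B)$. *Ann. Mat. Pura Appl.*, 146:65–96, 1987.

[17] G. Wachsmuth. A guided tour of polyhedric sets. *J. Convex Anal.*, 26:153–188, 2019.

[18] G. Wachsmuth. No-gap second-order conditions under $n$-polyhedric constraints and finitely many nonlinear constraints. *J. Convex Anal.*, 27:733–751, 2020.
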